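# Optimal Resource Separation in Decentralized Optimization with Cross-Coupled Mixed Affine Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the first-order complexity of smooth strongly convex decentralized optimization with cross-coupled mixed affine constraints. The bound of Obzherin et al. (2026) charges each matrix, and the network, a product of a cross-angle factor and channel condition numbers. It also requires a bound on an initial primal–dual energy. We give a method whose costs are instead governed by the separate coefficients of an error bound for the constraints. Its guarantee is never worse, and it can be polynomially better in every matrix count and in communication at once. The gradient count needs only the primal radius, and the size of the initial data enters the other counts through one additive logarithm. We prove matching lower bounds for linear-span methods, including the uniform communication bound left open in that work. For any fixed number of channels, we characterize the whole trade-off between their costs.

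## 1 Introduction

In decentralized optimization, agents hold separate pieces of a problem and exchange vectors with their neighbors. Optimal first-order methods are known when the pieces are linked by consensus (Scaman et al., 2017; Kovalev et al., 2020), by a coupled equality (Yarmoshik et al., 2025), or by a mixture of both with node-wise equations (Yarmoshik et al., 2026). Obzherin et al. (2026) introduced a model that contains all three:

$$
\boxed{\begin{aligned}
\min_{x_1,\dots,x_n,z}\quad&\sum_{i=1}^n f_i(x_i,z)\\
\text{s.t.}\quad&\sum_{i=1}^n(A_ix_i+B_iz-b_i)=0,\qquad C_ix_i=c_i,\quad D_iz=e_i\quad(1\le i\le n).
\end{aligned}}\tag{CC-MAC}
$$

They group the equations into two channels, normalize each channel, and measure the remaining difficulty by a factor $\chi_\times$ derived from the Friedrichs angle between the channels. Their main result, Theorem 4.1, uses $O(T_E)$ gradients and $O(\chi_\times T_E)$ normalized affine calls. Here $T_E=\sqrt{\kappa_f}\log_+(R_E/\varepsilon)$, and $R_E$ bounds a primal–dual energy. Every normalized call then pays for the full conditioning of both channels.

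That paper leaves open whether the primal radius can replace $R_E$, whether the communication bound is tight at fixed absolute accuracy, and what geometry governs three or more channels. We answer these questions and strengthen the upper bound itself.

**Where the savings arise.** The earlier bound can overpay in three ways.

- *Different worst directions.* The direction in which the channels nearly coincide need not be one in which either channel is ill conditioned. The two factors are multiplied regardless.
- *Different matrices in one equation.* The blocks $A_i$ and $B_i$ are applied equally often, even when one of them needs much less work.
- *Large multipliers.* Their logarithm is multiplied by $\sqrt{\kappa_f}$ and is paid for in gradients, although affine operations alone can absorb it.

**Contributions.**

- **A stronger upper bound.** We assign a *load* $\rho$ to each matrix family and to consensus. One method attains all the counts in the last row of Table 1 (Theorem 4.1). Suitable loads never exceed the earlier products by more than a constant (Proposition 3.1).
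- **Matching lower bounds.** Every count is minimax optimal (Theorem 4.2). We also determine the complexity of every resource in the parameters of Obzherin et al. (Theorem 4.3). The primal radius suffices to bound gradients, but it cannot bound matrix products or communication.
- **Multi-channel geometry.** For fixed $J$, the achievable budgets for $J$ channels form, up to constants, a multiple of one convex set (Theorem 4.4). This also gives a method that needs no lower spectral bounds for the channels.
- **Other regimes.** The results extend to smooth convex objectives. We also prove the $\chi_\times$-dependent lower bounds that were left open for nonsmooth convex objectives.

**Relation to prior and concurrent work.** For a single constraint matrix, the optimal orders are due to Salim et al. (2022); see also Chen and Wei (2026). Our loads are the coefficients of a weighted error bound of the type of Hoffman (1952).

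Evaluating the terms of a monotone operator at different rates is an established technique (Kovalev and Borodich, 2024; Nguyen and Gasnikov, 2026). Our inner routine combines the step of Tseng (2000) with a mixture of proximal terms as in Zhang and Jaillet (2025). We use it as a tool and include its proof. The outer recursion is that of Ye et al. (2020), with gossip replaced by this routine. Its analysis uses cocoercivity, as do analyses of accelerated gradient tracking (Li and Lin, 2021; Song et al., 2021).

The graph lift follows Yarmoshik et al. (2025). The lower bounds use the alternating chains of Arjevani and Shamir (2015) and Scaman et al. (2017). One of our two smooth chains modifies the reflected chain in Appendix J of Obzherin et al.

**Closest asymptotic comparison.** Put $T=\sqrt{\kappa_f}\log_+(R/\varepsilon)$ and $T_\Lambda=T+\log\Lambda$, where $R$ is the primal radius and $\Lambda$ measures the initial gradient and residual. Section 2 defines the parameters and shows that one can always take $T_\Lambda=O(T_E)$.

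*Table 1. Upper orders for (CC-MAC). The setting of Yarmoshik et al. (2026) is $B=0$, $\chi_\times=1$.*

| Work | gradients | $X\in\{A,B\}$ | $C$ | $D$ | rounds$/\sqrt{\kappa_W}$ |
|---|---|---|---|---|---|
| Obzherin et al. | $T_E$ | $\chi_\times\sqrt{k_1}T_E$ | $\chi_\times\sqrt{k_1\kappa_C}T_E$ | $\chi_\times\sqrt{k_2}T_E$ | $\chi_\times(\sqrt{k_1}+\sqrt{k_2})T_E$ |
| **This work** | $T$ | $(1+\rho_X)T_\Lambda$ | $(1+\rho_C)T_\Lambda$ | $(1+\rho_D)T_\Lambda$ | $(1+\rho_A+\rho_B+\rho_Z)T_\Lambda$ |

## 2 Problem Class and Oracle Model

Give agent $i$ a copy $z_i$ of $z$. Write $u=(\mathbf x,\mathbf z)$ for the stacked variables and $F(u)=\sum_if_i(x_i,z_i)$. Let $A,B,C,D$ be the block-diagonal matrices formed from the local data, and let $H=[A\ B]$. Let $E=n^{-1/2}(\mathbf 1^\top\otimes I)$, and let $\Pi$ subtract the mean from a stack of $n$ blocks. The feasible set

$$
\mathcal F=\{u:\ E(Hu-\mathbf b)=0,\ \ C\mathbf x=\mathbf c,\ \ D\mathbf z=\mathbf e,\ \ \Pi\mathbf z=0\}
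$$

is assumed nonempty. Outside Section 5, each $f_i$ is $L$-smooth and $\mu$-strongly convex, $\kappa_f=L/\mu$, and $u^\star$ denotes the solution.

**Oracle and accuracy conventions.** We count parallel gradient evaluations $N_\nabla$, block-parallel products $N_A,\dots,N_D$ with each family or its transpose, and neighbor rounds $N_{\rm comm}$. The gossip matrix $W\succeq0$ has kernel $\operatorname{span}\{\mathbf 1\}$, and $\kappa_W=\lambda_{\max}(W)/\lambda_{\min}^+(W)$. The matrix norms and the spectral interval of $W$ are supplied. An output $u$ is accurate if $\|u-u^\star\|\le\varepsilon$.

A method receives $u^0$ and numbers $R>0$, $\Lambda\ge1$ such that

$$
\|u^0-u^\star\|\le R,\qquad\|\nabla F(u^0)\|\le\Lambda LR,\qquad\|Hu^0-\mathbf b\|\le\Lambda\|H\|R. \tag{1}
$$

The last condition is dropped if $H=0$. Only the first condition involves the unknown solution. We write $\log_+t=\max\{1,\log t\}$.

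As in Obzherin et al., lower bounds concern *span methods*. Memories start at zero and grow through linear combinations, local gradients, local affine maps and their adjoints, and vectors received from neighbors. The minimax complexity $\mathfrak C_r$ of a class is the least worst-case number of operations of type $r$ before an accurate output, with all other operations free. Every class fixes $L,\mu,R,\Lambda$ and $u^0=0$. Dimensions and the number of agents are unrestricted.

### 2.1 The parameters of the earlier bound

The first two groups of equations in $\mathcal F$ form channel 1, with row space $U$. The last two form channel 2, with row space $V$. If $\theta_F$ is their Friedrichs angle, then $\chi_\times=\cot(\theta_F/2)$. We use two standard facts:

$$
P_U+P_V\succeq\chi_\times^{-2}P_{U+V};\qquad
\|p\|\le a\operatorname{dist}(p,V)\ \ \forall p\in U\ \Longrightarrow\ \chi_\times\le2a. \tag{2}
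$$

The first holds because the positive eigenvalues of $P_U+P_V$ are at least $1-\cos\theta_F$ (Obzherin et al., Lemma C.1). The second follows from $\chi_\times\le2/\sin\theta_F$.

Put $S_{HC}=\frac1n\sum_i(A_iP_{\ker C_i}A_i^\top+B_iB_i^\top)$ and $S_D=\frac1n\sum_iD_i^\top D_i$. The channel condition numbers are

$$
k_1=\frac{\|H\|^2}{\lambda^+_{\min}(S_{HC})},\qquad k_2=\frac{\|D\|^2}{\lambda^+_{\min}(S_D)},\qquad\kappa_C=\frac{\|C\|^2}{\sigma^+_{\min}(C)^2}.
$$

Each equals $1$ if the matrix in its denominator is zero.

The energy in Appendix H of Obzherin et al. contains the squared primal distance, the auxiliary variable of their lift, and the optimal multiplier. These three terms give

$$
R_E=\Omega\Big(\|u^0-u^\star\|+\frac{\|Hu^\star-\mathbf b\|}{\|H\|}+\frac{\|\nabla F(u^\star)\|}{\sqrt{L\mu}}\Big).
$$

Their hypothesis therefore implies (1) with $R=O(R_E)$ and $\Lambda=1$. For the smallest admissible $R$ and $\Lambda$, it gives $R_E=\Omega(\Lambda R)$.

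## 3 The Error-Bound Geometry

A *certificate* is a nonnegative vector $(\gamma_E,\gamma_C,\gamma_D,\gamma_Z)$ such that, for all $u$,

$$
\operatorname{dist}(u,\mathcal F)\le\gamma_E\|E(Hu-\mathbf b)\|+\gamma_C\|C\mathbf x-\mathbf c\|+\gamma_D\|D\mathbf z-\mathbf e\|+\gamma_Z\|\Pi\mathbf z\|. \tag{3}
$$

Its *loads* are

$$
\rho_A=\gamma_E\|A\|,\quad\rho_B=\gamma_E\|B\|,\quad\rho_C=\gamma_C\|C\|,\quad\rho_D=\gamma_D\|D\|,\quad\rho_Z=\gamma_Z .
$$

**Proposition 3.1 (Comparison with the cross-angle products).** Every instance has a certificate with

$$
\rho_A,\rho_B\le\chi_\times\sqrt{k_1},\quad\rho_C\le2\chi_\times\sqrt{k_1\kappa_C},\quad\rho_D\le\chi_\times\sqrt{k_2},\quad\rho_Z\le2\chi_\times\sqrt{k_2}.
$$

Moreover, every certificate remains valid when $\gamma_Z$ is replaced by $1+\rho_B+\rho_D$.

This certificate is an explicit function of the spectral inputs of the earlier method. Much better certificates may exist.

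**Example.** Let $n$ be even, $t\ge1$, and $x_i,z\in\mathbb R^3$. Take zero right-hand sides and

$$
A_i=\begin{pmatrix}0&0&0\\t^{-1}&0&0\end{pmatrix},\quad
B_i=\begin{pmatrix}(-1)^i+t^{-1}&0&0\\0&0&0\end{pmatrix},\quad
C_i=\operatorname{diag}(0,1,t^{-1}),\quad D_i=\operatorname{diag}(0,1,t^{-2}).
$$

Then $\chi_\times=t+\sqrt{t^2+1}$, $k_1=(t+1)^2$, $\kappa_C=t^2$ and $k_2=t^4$. On the other hand, $(2t,t,t^2,t+1)$ is a certificate (Appendix A). The factors for $A,B,C,D$ and communication in Table 1 fall

$$
\text{from}\quad(t^2,\ t^2,\ t^3,\ t^3,\ t^3)\quad\text{to}\quad(1,\ t,\ t,\ t^2,\ t).
$$

Stacking the four groups of equations with scalar weights does not achieve this, since the singular-value ratio of the stack remains at least $t^2$.

The same definition applies to any consistent system of channels $K_jw=v_j$, $j=1,\dots,J$, with $\|K_j\|\le1$ and solution set $\mathcal A$. Its *load region* is the closed, convex, upward-closed set

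$$
\mathcal R=\Big\{\rho\in\mathbb R_+^J:\ \operatorname{dist}(w,\mathcal A)\le\sum_j\rho_j\|K_jw-v_j\|\ \text{ for all }w\Big\}.
$$

**Proposition 3.2 (Independent channels).** Suppose the row spaces $U_j$ are nonzero and linearly independent. Put $V_j=\sum_{i\ne j}U_i$ and $\sigma_j=\sigma^+_{\min}(K_jP_{V_j^\perp})$. Then $\mathcal R=\prod_j[1/\sigma_j,\infty)$. If $K_j^\top K_j=P_{U_j}$, then $\sigma_j$ is the sine of the Friedrichs angle between $U_j$ and $V_j$.

Independent whitened channels are thus described by $J$ leave-one-out angles. Dependent channels can substitute for one another, and $\mathcal R$ records the trade-off.

## 4 Accelerated Method from the Error-Bound Geometry

Write $\hat y$ for the projection of $y$ onto an affine set $\mathcal A$. A *corrector* for $\mathcal A$ is a map $\mathcal C$ with

$$
\widehat{\mathcal C(y)}=\hat y,\qquad\|\mathcal C(y)-\hat y\|\le\tfrac1{64}\|y-\hat y\|\quad\text{for all }y. \tag{4}
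$$

**Algorithmic organization.** We do not normalize the channels. We weight their equations by a certificate and build a corrector that applies each matrix at its own rate. This corrector need not be symmetric, so the outer method is analyzed using only (4).

> **Algorithm 1** (Accelerated method with a corrector).
> *Input:* objective $\Phi$, point $w_0$, corrector $\mathcal C$, numbers $L$, $\Lambda$, $\delta=\mu/(8L)$, horizon $N$.
>
> 1. Set $\theta_k=\max\{2/(k+2),\sqrt\delta\}$ and $\beta_k=\dfrac{(\theta_k-\delta)(1-\theta_{k-1})}{(1-\delta)\theta_{k-1}}$.
> 2. Set $y_0=w_0$ and $g_0=\nabla\Phi(y_0)$. Obtain $w_1$ from $y_0-g_0/(2L)$ by $1+\lceil\log_{64}\Lambda\rceil$ applications of $\mathcal C$.
> 3. For $k=1,\dots,N$, set
> $$y_k=w_k+\beta_k(w_k-w_{k-1}),\quad g_k=\nabla\Phi(y_k),\quad w_{k+1}=\mathcal C\Big(w_k+y_k-y_{k-1}-\frac{g_k-g_{k-1}}{2L}\Big).$$
> 4. Return $w_{N+1}$.

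**Theorem 4.1 (Resource-separated upper bound).** Assume (1), and let a certificate be given. Algorithm 1, implemented as in Appendix B, returns an accurate solution of (CC-MAC) with

$$
\begin{gathered}
N_\nabla=O(T),\qquad N_X=O\big((1+\rho_X)T_\Lambda\big)\quad(X=A,B,C,D),\\
N_{\rm comm}=O\big((1+\rho_A+\rho_B+\rho_Z)\sqrt{\kappa_W}\,T_\Lambda\big).
\end{gathered}
$$

The constants are absolute. The method uses only local operations and neighbor rounds.

### 4.1 Minimax optimality

In the lower bounds of this subsection, $\kappa_f\ge5$ and $\varepsilon\le R/25$. The numbers $\Lambda\ge1$ and $\bar\kappa_W\ge1$ are arbitrary.

**Theorem 4.2 (Optimality in the loads).** Let $\bar\rho_A,\bar\rho_B,\bar\rho_C,\bar\rho_D,\bar\rho_Z\ge8$, with $\bar\rho_Z\le1+\bar\rho_B+\bar\rho_D$. Consider the instances with $\kappa_W\le\bar\kappa_W$ and a supplied certificate whose loads are at most these budgets. Then $\mathfrak C_\nabla=\Theta(T)$ and

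$$
\mathfrak C_X=\Theta(\bar\rho_XT_\Lambda)\quad(X=A,B,C,D),\qquad
\mathfrak C_{\rm comm}=\Theta\big((\bar\rho_A+\bar\rho_B+\bar\rho_Z)\sqrt{\bar\kappa_W}\,T_\Lambda\big).
$$

By Proposition 3.1, the restriction on $\bar\rho_Z$ loses no generality.

**Theorem 4.3 (Minimax complexity in the cross-angle parameters).** Let $\Xi,\bar k_1,\bar k_2,\bar\kappa_C\ge8$. On the class $\chi_\times\le\Xi$, $k_j\le\bar k_j$, $\kappa_C\le\bar\kappa_C$, $\kappa_W\le\bar\kappa_W$, we have $\mathfrak C_\nabla=\Theta(T)$ and

$$
\begin{gathered}
\mathfrak C_A,\mathfrak C_B=\Theta\big(\Xi\,\bar k_1^{1/2}T_\Lambda\big),\qquad
\mathfrak C_C=\Theta\big(\Xi(\bar k_1\bar\kappa_C)^{1/2}T_\Lambda\big),\qquad
\mathfrak C_D=\Theta\big(\Xi\,\bar k_2^{1/2}T_\Lambda\big),\\
\mathfrak C_{\rm comm}=\Theta\big(\Xi(\bar k_1^{1/2}+\bar k_2^{1/2})\sqrt{\bar\kappa_W}\,T_\Lambda\big).
\end{gathered}
$$

If the constraints are accessed through the separately whitened stack and its adjoint, the number of calls is $\Theta(\Xi T_\Lambda)$.

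For $\Lambda=1$ and bounded $\bar k_1,\bar k_2$, the round complexity is $\Theta(\Xi\sqrt{\kappa_f\bar\kappa_W}\log(R/\varepsilon))$. This is the uniform statement that Theorem 4.2 of Obzherin et al. leaves unproved. The theorem also shows that their products can be reduced only by passing to finer parameters, such as the loads.

For general channels, the objective is $L$-smooth and $\mu$-strongly convex, and we assume only the first two conditions in (1).

**Theorem 4.4 (The multi-channel trade-off).** Let $\mathcal R$ be the load region of a system of $J$ channels, not all zero.

(a) For every supplied $\rho\in\mathcal R$, an accurate point is obtained with $O(T)$ gradients and $O(J^{3/2}\rho_jT_\Lambda)$ products with $K_j,K_j^\top$, simultaneously for all $j$.

(b) Suppose a span method, using at most $N_j$ products with channel $j$, solves every instance whose load region contains $2\mathcal R$. Then $(N_1,\dots,N_J)\in cT_\Lambda\mathcal R$ for an absolute constant $c>0$.

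**Running without a certificate.** Suppose a gradient costs $\pi_0>0$ and a product with channel $j$ costs $\pi_j>0$. Put

$$
\mathrm{OPT}=\pi_0T+T_\Lambda\min_{\rho\in\mathcal R}\sum_j\pi_j\rho_j .
$$

Run the method of (a) with $\rho_j=b/(\pi_jT_\Lambda)$ for $b=\pi_0T,2\pi_0T,4\pi_0T,\dots$. A run costs $O(J^{5/2}b)$ whether or not $\rho\in\mathcal R$, and $\rho\in\mathcal R$ as soon as $b\ge\mathrm{OPT}$. Hence all outputs are accurate after total cost $O(J^{5/2}\mathrm{OPT})$. The procedure does not certify when this has happened.

## 5 Convex and Nonsmooth Extensions

For smooth convex $f_i$, let (1) hold for some solution $u^\star$. Call $u$ accurate if some $u'\in\mathcal F$ satisfies $F(u')-F^\star\le\varepsilon$ and $\|u-u'\|\le\varepsilon/(\Lambda LR)$.

**Theorem 5.1 (Smooth convex objectives).** If $T_{\rm cvx}=\sqrt{LR^2/\varepsilon}\ge170$, then Theorems 4.1–4.4 hold with $T=T_{\rm cvx}$ and $T_\Lambda=T_{\rm cvx}+\log\Lambda$.

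In Theorem 5.1 of Obzherin et al., the constants in all counts depend on a multiplier budget. Here the gradient count does not depend on $\Lambda$. Their budget and accuracy criterion are normalized differently from ours.

For convex $F$ that is $M_f$-Lipschitz, assume only $\|u^0-u^\star\|\le R$. Their nonsmooth accuracy criterion then implies

$$
F(u)-F^\star\le\varepsilon,\qquad M_f\operatorname{dist}(u,\mathcal F)\le\varepsilon, \tag{5}
$$

provided a subgradient at $u^\star$ has norm $M_f$, as it does in our construction.

**Theorem 5.2 (Nonsmooth lower bounds).** Let $\Xi\ge8$ and $T_{\rm ns}=M_fR/\varepsilon\ge24$. On the class $\chi_\times\le\Xi$, $\kappa_W\le\bar\kappa_W$, a span method needs $\Omega(\Xi T_{\rm ns})$ whitened affine calls to reach (5). With local access to the matrices, it needs $\Omega(\Xi\sqrt{\bar\kappa_W}\,T_{\rm ns})$ rounds.

The first bound matches the convex upper bound in their Theorem 5.2.

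## 6 Discussion and Conclusions

The cost of a group of equations is determined by its coefficient in an error bound for the whole system. The Friedrichs angle and the channel condition numbers provide one such error bound. It is optimal in the worst case over those parameters, but it can be loose in every coefficient on a given instance.

Our lower bounds are for span methods and for classes of instances. A particular known system may admit an exact projection of low degree. The two sides of Theorem 4.4 differ by a factor $O(J^{3/2})$, so the sharp dependence on a growing number of channels remains open.

**Appendix roadmap.** Appendix A proves the geometric statements. Appendix B proves the upper bounds, Appendix C the lower bounds, and Appendix D the extensions. Symbols introduced inside a proof are local to it.

## Appendix A Error-Bound Geometry

### A.1 Proof of Proposition 3.1

For linear maps $X,Y$, put $P=P_{\ker Y}$ and $\sigma=\sigma^+_{\min}(XP)$, with $1/\sigma=0$ if $XP=0$. For every $h$, the vector $Ph-(XP)^\dagger XPh$ lies in $\ker X\cap\ker Y$. Therefore

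$$
\operatorname{dist}(h,\ker X\cap\ker Y)\le\frac{\|Xh\|}\sigma+\Big(1+\frac{\|X\|}\sigma\Big)\operatorname{dist}(h,\ker Y).
$$

Let $h=u-u^\star=(h_x,h_z)$. For $X=EH$ and $Y=[C\ 0]$, we have $XPX^\top=S_{HC}$. For $X=[0\ D]$ and $Y=[0\ \Pi]$, the matrix $PX^\top XP$ has the same positive spectrum as $S_D$. Thus

$$
\|P_Uh\|\le\frac{\sqrt{k_1}}{\|H\|}\|EHh\|+\frac{2\sqrt{k_1\kappa_C}}{\|C\|}\|Ch_x\|,\qquad
\|P_Vh\|\le\frac{\sqrt{k_2}}{\|D\|}\|Dh_z\|+2\sqrt{k_2}\|\Pi h_z\|,
$$

where terms with a zero matrix are omitted. By (2),

$$
\operatorname{dist}(u,\mathcal F)=\|P_{U+V}h\|\le\chi_\times(\|P_Uh\|+\|P_Vh\|).
$$

This gives the certificate.

For the last assertion, apply (3) at $(\mathbf x,\mathbf z-\Pi\mathbf z)$. This point is at distance $\|\Pi\mathbf z\|$ from $u$ and satisfies consensus. Its first and third residuals exceed those of $u$ by at most $\|B\|\|\Pi\mathbf z\|$ and $\|D\|\|\Pi\mathbf z\|$. ∎

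### A.2 Verification of the example

Superscripts denote coordinates. The row spaces interact only in $\mathbf z^{(1)}$. There the vector $((-1)^i+t^{-1})_i$ makes an angle with tangent $1/t$ with the disagreement subspace, which gives $\chi_\times$. Also $S_{HC}=\operatorname{diag}(1+t^{-2},t^{-2})$ and $\|H\|=1+t^{-1}$, which gives $k_1$.

Write $(r_1,r_2)=EHu$. Then

$$
|E\mathbf x^{(1)}|=t|r_2|,\qquad\|\mathbf x^{(2,3)}\|\le t\|C\mathbf x\|,\qquad\|\mathbf z^{(2,3)}\|\le t^2\|D\mathbf z\|,
$$

$$
\|\mathbf z^{(1)}\|\le|E\mathbf z^{(1)}|+\|\Pi\mathbf z\|\le t|r_1|+(t+1)\|\Pi\mathbf z\|.
$$

The sum of the four left-hand sides bounds $\operatorname{dist}(u,\mathcal F)$. ∎

### A.3 Proof of Proposition 3.2

By independence, $P_{V_j^\perp}$ is injective on $U_j$, so $K_jP_{V_j^\perp}$ and $K_j$ have the same range. Given $h$, choose $h_j\in V_j^\perp$ with $K_jh_j=K_jh$ and $\|h_j\|\le\|K_jh\|/\sigma_j$. Every channel annihilates $h-\sum_jh_j$, so $(1/\sigma_j)_j\in\mathcal R$.

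Conversely, a unit right singular vector of $K_jP_{V_j^\perp}$ for $\sigma_j$ is orthogonal to the common kernel and is annihilated by the other channels. It forces $\rho_j\ge1/\sigma_j$. In the whitened case, $\sigma_j$ is the least value of $\operatorname{dist}(p,V_j)$ over unit vectors $p\in U_j$. ∎

## Appendix B The Algorithm and the Upper Bounds

### B.1 A corrector with separate rates

**Lemma B.1.** Let $M=\sum_{j=1}^JM_j$ with $0<\|M_j\|\le\ell_j$, and let $\mathcal A=\{w:Mw=v\}$ be nonempty. Suppose $\operatorname{dist}(w,\mathcal A)\le\|Mw-v\|$ for all $w$. Then a corrector can be evaluated using linear combinations and $O(1+J\ell_j)$ products with $M_j,M_j^\top$ for each $j$.

*Proof.* We construct a map that preserves $\hat y$ and halves the distance to it. Six repetitions give (4).

On pairs $\zeta=(\xi,\lambda)$, define the skew maps $S_j\zeta=\ell_j^{-1}(-M_j^\top\lambda,\,M_j\xi)$. They satisfy $\|S_j\|\le1$.

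> **Algorithm 2** (One halving step). *Input:* $y$. Put $r=My-v$.
>
> 1. Term $j$ divides $[0,1)$ into $n_j=\lceil25J\ell_j\rceil$ equal epochs. It holds a center $c_j$, initially zero. Throughout an epoch it proposes $p_j=c_j-S_jc_j$.
> 2. At time $t$, the pair $\zeta(t)=(\xi(t),\lambda(t))$ is the solution of
> $$\sum_j\ell_j\big(\zeta(t)-p_j(t)\big)+(\xi(t),-r)=0.\tag{6}$$
> 3. When an epoch $I$ of term $j$ ends, set $c_j\leftarrow\zeta_I-S_j(\zeta_I-c_j)$, where $\zeta_I$ is the mean of $\zeta(t)$ over $I$.
> 4. Return $y-M^\top\bar\lambda$, where $\bar\zeta=(\bar\xi,\bar\lambda)=\int_0^1\zeta(t)\,dt$.

The path $\zeta(t)$ is piecewise constant, and (6) is solved by a linear combination. Each epoch applies $S_j$ twice, which gives the count. The output differs from $y$ by a normal vector, so its projection is $\hat y$.

Fix any $\zeta^\circ=(\xi^\circ,\lambda^\circ)$. Consider one epoch of term $j$, with old center $c$ and new center $c^+$. We have $\zeta_I-p_j=c^+-c+S_j\zeta_I$ and $\|c^+-\zeta_I\|\le\|c-\zeta_I\|$. Moreover,

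$$
2\langle c^+-c,\zeta_I-\zeta^\circ\rangle=\|c^+-\zeta^\circ\|^2-\|c-\zeta^\circ\|^2+\|c-\zeta_I\|^2-\|c^+-\zeta_I\|^2 .
$$

Jensen's inequality and skewness therefore give

$$
\begin{aligned}
n_j\int_I\langle\zeta(t)-p_j,\zeta(t)-\zeta^\circ\rangle\,dt
&\ge\langle\zeta_I-p_j,\zeta_I-\zeta^\circ\rangle\\
&\ge\langle S_j\zeta^\circ,\zeta_I\rangle+\tfrac12\|c^+-\zeta^\circ\|^2-\tfrac12\|c-\zeta^\circ\|^2 .
\end{aligned}
$$

Multiply by $\ell_j/n_j$, sum over all epochs and terms, and use (6). Since $\sum_j\ell_j/n_j\le1/25$ and $\int_0^1\langle\xi,\xi-\xi^\circ\rangle\ge\frac12\|\bar\xi\|^2-\frac12\|\xi^\circ\|^2$, we obtain

$$
\langle M\xi^\circ,\bar\lambda\rangle-\langle M^\top\lambda^\circ,\bar\xi\rangle+\tfrac12\|\bar\xi\|^2-\tfrac12\|\xi^\circ\|^2-\langle r,\bar\lambda-\lambda^\circ\rangle\le\tfrac1{50}\|\zeta^\circ\|^2 .
$$

Put $\xi^\star=y-\hat y$, so that $r=M\xi^\star$. The hypothesis says that $\sigma^+_{\min}(M)\ge1$. We may thus choose $\lambda^\circ$ with $M^\top\lambda^\circ=\xi^\star$ and $\|\lambda^\circ\|\le\|\xi^\star\|$. With $\xi^\circ=M^\top\bar\lambda$, the left side equals $\frac12\|\xi^\circ-\xi^\star\|^2+\frac12\|\bar\xi-\xi^\star\|^2$. Hence

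$$
\|\xi^\circ-\xi^\star\|\le\tfrac15\big(\|\xi^\circ-\xi^\star\|+2\|\xi^\star\|\big),
$$

that is, $\|\xi^\circ-\xi^\star\|\le\frac12\|\xi^\star\|$. ∎

### B.2 The outer iteration

Write $D_\Phi(w,y)=\Phi(w)-\Phi(y)-\langle\nabla\Phi(y),w-y\rangle$ and $\omega_k=\prod_{i=1}^k(1-\theta_i/2)^{-1}$. For $\delta\in[0,1/8]$, the definition of $\theta_k$ gives

$$
\omega_k\le\tfrac32\omega_{k-1},\qquad\omega_N\ge\tfrac{j+2}2\,e^{(N-j)\sqrt\delta/2}\quad(0\le j\le N). \tag{7}
$$

**Lemma B.2.** Let $\Phi$ be convex and $L$-smooth, and let $w^\star$ minimize it on $\mathcal A$. Suppose $\|w_0-w^\star\|\le R$ and $\|\nabla\Phi(w_0)\|\le\Lambda LR$. Suppose also that $\delta\in[0,1/8]$ and

$$
D_\Phi(w^\star,y)\ge\delta L\|\hat y-w^\star\|^2-\tfrac L2\|y-\hat y\|^2\quad\text{for all }y. \tag{8}
$$

Then Algorithm 1, with any corrector, satisfies

$$
\Phi(\hat w_{N+1})-\Phi(w^\star)\le\frac{2LR^2}{\omega_N^2},\qquad\|w_{N+1}-\hat w_{N+1}\|\le\frac R{\omega_N}.
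$$

*Proof.* Set

$$
\nu_k=\|w_k-\hat w_k\|,\quad e_k=\|y_k-\hat y_k\|,\quad a_k=\|\hat w_{k+1}-\hat y_k\|,\quad b_k=\frac{\|g_k-\nabla\Phi(\hat w_k)\|}{2L},
$$

with the convention $b_0=0$.

*Step 1: the projected iterates.* By induction and (4), the vector $w_{k+1}-y_k+g_k/(2L)$ is normal to $\mathcal A$. The tangential part of $g_k$ is therefore $2L(\hat y_k-\hat w_{k+1})$. Smoothness gives, for every $w\in\mathcal A$,

$$
\Phi(\hat w_{k+1})-\Phi(w)\le2L\langle\hat y_k-\hat w_{k+1},\hat w_{k+1}-w\rangle+\tfrac L2(a_k^2+e_k^2)-D_\Phi(w,y_k). \tag{9}
$$

Define

$$
p_{k+1}=\hat w_k+\frac{\hat w_{k+1}-\hat w_k}{\theta_k},\qquad
h_k=\frac{\Phi(\hat w_k)-\Phi(w^\star)}L\ge0,\qquad
V_{k+1}=h_{k+1}+\theta_k^2\|p_{k+1}-w^\star\|^2 .
$$

For $k=0$, inequality (9) with $w=w^\star$ gives $V_1\le R^2-a_0^2/2$.

Let $k\ge1$, $\theta=\theta_k$ and $m=(1-\theta)\hat w_k+\theta w^\star$. Average (9) at $w=\hat w_k$ and $w=w^\star$ with weights $1-\theta$ and $\theta$. Cocoercivity gives $D_\Phi(\hat w_k,y_k)\ge2Lb_k^2$, and $1-\theta\ge1/3$. Using (8) and $\hat w_{k+1}-m=\theta(p_{k+1}-w^\star)$, we get

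$$
V_{k+1}\le(1-\theta)h_k+\|\hat y_k-m\|^2-\theta\delta\|\hat y_k-w^\star\|^2+e_k^2-\tfrac12(a_k^2+b_k^2).
$$

The choice of $\beta_k$ gives $\hat y_k-m=(\theta-\delta)(p_k-w^\star)+\delta(\hat y_k-w^\star)$. By convexity of the squared norm,

$$
\|\hat y_k-m\|^2\le\theta(\theta-\delta)\|p_k-w^\star\|^2+\theta\delta\|\hat y_k-w^\star\|^2 .
$$

Next, $\theta(\theta-\delta)\le(1-\theta/2)^2\theta_{k-1}^2$. Indeed, if $\theta=2/(k+2)$, then $(1-\theta/2)\theta_{k-1}=\theta$. If $\theta=\sqrt\delta$, the left side is $\theta^2(1-\theta)$, and $\theta\le\theta_{k-1}$. Consequently,

$$
V_{k+1}\le(1-\theta_k/2)^2V_k+e_k^2-\tfrac12(a_k^2+b_k^2).
$$

Summing with weights $\omega_k^2$ yields

$$
\omega_N^2V_{N+1}+\tfrac12\mathsf G^2\le R^2+\mathsf E^2,\qquad
\mathsf G^2=\sum_{k=0}^N\omega_k^2(a_k^2+b_k^2),\quad\mathsf E^2=\sum_{k=1}^N\omega_k^2e_k^2. \tag{10}
$$

*Step 2: the normal components.* Put $\mathsf S^2=\sum_{k=1}^{N+1}\omega_k^2\nu_k^2$. Since $\beta_1=0$ and $0\le\beta_k\le1$, we have $e_1=\nu_1$ and $e_k\le2\nu_k+\nu_{k-1}$ for $k\ge2$. By (7), $\mathsf E\le\frac72\mathsf S$.

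Also $e_0\le R$. The point $y_0-g_0/(2L)$ is within $2\Lambda R$ of $\mathcal A$, so the initialization gives $\nu_1\le R/32$.

Inserting $\nabla\Phi(\hat w_k)$ between the two gradients shows that $\|g_k-g_{k-1}\|/(2L)\le b_k+\frac12(a_{k-1}+e_{k-1})$. By (4),

$$
64\nu_{k+1}\le\nu_k+e_k+\tfrac32e_{k-1}+b_k+\tfrac12a_{k-1}\qquad(k\ge1).
$$

Minkowski's inequality and (7) give

$$
64\,\mathsf S\le3R+\tfrac32\Big(\mathsf S+\mathsf E+\tfrac94(\mathsf E+R)+\tfrac74\mathsf G\Big)\le19\,\mathsf S+7R+3\mathsf G .
$$

Thus $\mathsf S\le(7R+3\mathsf G)/45$, and $\mathsf E^2\le\frac{49}4\mathsf S^2\le R^2+\mathsf G^2/4$.

Substituting in (10) gives $\omega_N^2V_{N+1}+\mathsf G^2/4\le2R^2$. This proves the first claim. It also gives $\mathsf G\le3R$, hence $\mathsf S\le R$, which proves the second. ∎

### B.3 Proof of Theorem 4.1

**The lift.** Chebyshev gossip provides a polynomial $\widetilde W$ in $W$, of degree $O(\sqrt{\kappa_W})$, with the same kernel and with positive spectrum in $[1,3]$ (Scaman et al., 2017; Obzherin et al., Appendix G, after scaling). It acts blockwise.

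Put $\alpha=\|H\|$ and introduce a variable $s$ whose $n$ blocks sum to zero. Let $w=(u,s)$, $\Phi(w)=F(u)$, and

$$
\mathcal A=\{w:\ Hu+\alpha\widetilde Ws=\mathbf b,\ \ C\mathbf x=\mathbf c,\ \ D\mathbf z=\mathbf e,\ \ \widetilde W\mathbf z=0\}.
$$

If $H=0$, omit $s$ and the first equation. If $n=1$, omit $s$ and $\widetilde W$.

Each $u\in\mathcal F$ has exactly one lift in $\mathcal A$. Any two points of $\mathcal A$ satisfy $\|s-s'\|\le\|u-u'\|$. Writing a subscript $u$ for the $u$-part, we get

$$
D_\Phi(w^\star,y)\ge\tfrac\mu2\|(y-w^\star)_u\|^2\ge\tfrac\mu4\|(\hat y-w^\star)_u\|^2-\tfrac\mu2\|y-\hat y\|^2\ge\tfrac\mu8\|\hat y-w^\star\|^2-\tfrac L2\|y-\hat y\|^2 .
$$

So (8) holds with $\delta=\mu/(8L)$.

**The corrector.** Given $w$, let $r=Hu+\alpha\widetilde Ws-\mathbf b$. Let $(u',s')$ be the lift of the projection of $u$ onto $\mathcal F$. Then $\alpha\widetilde W(s-s')=r-H(u-u')$, so

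$$
\operatorname{dist}(w,\mathcal A)\le2\operatorname{dist}(u,\mathcal F)+\|r\|/\alpha .
$$

We also have $\|E(Hu-\mathbf b)\|=\|Er\|\le\|r\|$ and $\|\Pi\mathbf z\|\le\|\widetilde W\mathbf z\|$.

Multiply the four equations defining $\mathcal A$ by $4\gamma_E+2/\alpha$, $4\gamma_C$, $4\gamma_D$ and $4\gamma_Z$, and call the resulting system $Mw=v$. By (3) and Cauchy–Schwarz, $\operatorname{dist}(w,\mathcal A)\le\|Mw-v\|$. In particular, its solution set is $\mathcal A$.

Split $M$ into five terms, containing the blocks $A$, $B$, $C$, $D$ and the two graph blocks respectively. Omit zero terms. Their norms satisfy

$$
\|M_X\|\le4\rho_X+2\quad(X=A,B,C,D),\qquad\|M_W\|\le12(\rho_A+\rho_B+\rho_Z)+6 .
$$

By Lemma B.1, one corrector call uses $O(1+\rho_X)$ products with $X$ and $O((1+\rho_A+\rho_B+\rho_Z)\sqrt{\kappa_W})$ rounds. Every update of $s$ lies in the range of $\widetilde W$, so its blocks keep summing to zero.

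**Initialization.** The vector $\bar s=\widetilde W^\dagger(\mathbf b-Hu^0)/\alpha$ satisfies $\|\bar s\|\le\Lambda R$ and $\|\bar s-s^\star\|\le R$. Starting from zero, iterate

$$
s\leftarrow s-\frac1{5\alpha}\widetilde W\big(Hu^0+\alpha\widetilde Ws-\mathbf b\big).
$$

Each step multiplies the distance to $\bar s$ by at most $4/5$. After $O(\log\Lambda)$ steps, the point $w_0=(u^0,s)$ satisfies $\|w_0-w^\star\|\le3R$.

**Conclusion.** Apply Lemma B.2 with radius $3R$. By strong convexity on $\mathcal F$, the $u$-part of $w_{N+1}$ is within

$$
(2\sqrt{\kappa_f}+1)\frac{3R}{\omega_N}\le\frac{9\sqrt{\kappa_f}R}{\omega_N}
$$

of $u^\star$. In (7), take $j=\lceil6\sqrt{\kappa_f}\rceil$ and $N=j\lceil1+\log_+(3R/\varepsilon)\rceil$. Then $\omega_N\ge9\sqrt{\kappa_f}R/\varepsilon$. The method uses $N+1=O(T)$ gradients and $O(T_\Lambda)$ corrector calls. ∎

### B.4 Proof of Theorem 4.4(a)

Delete the channels with $\rho_j<1/(2J)$. Each residual is at most $\operatorname{dist}(w,\mathcal A)$, so the remaining channels satisfy

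$$
\operatorname{dist}(w,\mathcal A)\le2\sum_j\rho_j\|K_jw-v_j\| .
$$

Apply Lemma B.1 to the stack of the matrices $2\sqrt J\rho_jK_j$, with one term per channel and $\ell_j=2\sqrt J\rho_j$. Since $J\ell_j\ge1$, a corrector call uses $O(J^{3/2}\rho_j)$ products with channel $j$. Strong convexity implies (8), and we conclude as in B.3. ∎

## Appendix C Lower Bounds

### C.1 Two hard chains

**Lemma C.1.** Let $\kappa_f\ge5$, $\varepsilon\le R/25$ and $\Lambda\ge1$. For each integer $t\ge1$ there are a matrix $G$, a quadratic $f$, an assignment of integer *levels* to the coordinates, and integers $k_0$ and $\Delta=\Omega(tT_\Lambda)$ with these properties.

1. Row $k$ of $G$ has unit norm and involves only levels $k$ and $k+1$. Also $GG^\top\succeq I/(3t^2)$.
2. The Hessian of $f$ is diagonal with entries in $[\mu,L]$. The vector $\nabla f(0)$ is supported on levels at most $k_0$ and has norm at most $\Lambda LR$.
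3. The minimizer of $f$ on $\ker G$ has norm at most $R$. Its part on levels above $k_0+\Delta$ has norm greater than $\varepsilon$.

By property 1, rows of equal parity are orthonormal. In particular, $\|G\|^2\le2$.

*Proof.* We give two constructions and use the one with larger $\Delta$.

*The accuracy chain.* Put

$$
k_0=\lfloor t\sqrt{\kappa_f}\rfloor,\quad r=e^{-1/k_0},\quad\tau=\frac1{2\sinh(1/(2k_0))},\quad j=\Big\lfloor\log\frac R{9\varepsilon}\Big\rfloor\ge1,\quad d=(j+2)k_0 .
$$

Then $\tau^2(1-r)^2=r$ and $t\le k_0/2\le\tau\le k_0$. The variables are $p\in\mathbb R^d$ and $p'\in\mathbb R^{d-1}$, and both $p_k$ and $p'_k$ have level $k$. Row $k$ of $G$ is

$$
\frac{p_k-p_{k+1}-p_k'/t}{\sqrt{2+t^{-2}}}. \tag{11}
$$

The $p'$-columns alone give $GG^\top\succeq I/(3t^2)$. Take

$$
f(p,p')=\frac\mu2\|p\|^2+\frac{\mu\tau^2}{2t^2}\|p'\|^2-\frac{\mu R}{\sqrt{k_0}}\sum_{k\le k_0}p_k .
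$$

Property 2 holds with $\|\nabla f(0)\|=\mu R$. By strong convexity, the constrained minimizer has norm at most $R$.

After eliminating $p'$, the minimizer solves

$$
(I+\tau^2\mathcal L)p=Rk_0^{-1/2}\mathbf 1_{[1,k_0]},
$$

where $\mathcal L$ is the Laplacian of the path on $d$ vertices. On $\mathbb Z$, the corresponding operator has Green's function $\frac{1-r}{1+r}r^{|k|}$. The finite solution is its convolution with the right-hand side, extended by repeated reflection about $\frac12$ and $d+\frac12$. All terms in this convolution are nonnegative. Hence, for $k_0\le k\le d$,

$$
p_k\ge\frac R{\sqrt{k_0}}\,\frac{1-r^{k_0}}{1+r}\,r^{k-k_0}\ge\frac R{\sqrt{k_0}}\,\frac{1-e^{-1}}2\,e^{-j-1}>\frac{Re^{-j}}{9\sqrt{k_0}}\ge\frac\varepsilon{\sqrt{k_0}} .
$$

The last $k_0$ levels give property 3, with $\Delta=jk_0=\Omega(tT)$.

*The large-gradient chain.* Put $k_0=t$, $r=e^{-1/t}$, $j=\lfloor\log\Lambda\rfloor$ and $d=(j+2)t$. The variable is $p\in\mathbb R^d$, and row $k$ is $(p_k-rp_{k+1})/\sqrt{1+r^2}$. Gershgorin's theorem gives

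$$
\lambda_{\min}(GG^\top)\ge1-\frac1{\cosh(1/t)}\ge\frac1{2t^2+1}\ge\frac1{3t^2}.
$$

The kernel of $G$ is spanned by a unit vector $\psi$ proportional to $(e^{k/t})_k$. Divide $\psi$ into $j+2$ consecutive blocks of length $t$. Their norms grow by the factor $e$, so the last block has norm at least $\sqrt{1-e^{-2}}$. The first block $\psi'$, padded with zeros, has norm $\nu\ge e^{-j}/3$. Take

$$
f(p)=\tfrac\mu2\|p\|^2-\mu R\nu^{-2}\langle\psi',p\rangle .
$$

Its minimizer on $\ker G$ is $R\psi$, and $\|\nabla f(0)\|=\mu R/\nu\le\Lambda LR$. Properties 1–3 hold with $\Delta=t\lfloor\log\Lambda\rfloor$. ∎

**The gradient bound.** Repeat the first construction with $k_0=\lfloor\sqrt{\kappa_f-1}/2\rfloor$, and use the objective obtained after eliminating $p'$, without constraints. Its Hessian $\mu(I+\tau^2\mathcal L)$ is tridiagonal, with spectrum in $[\mu,L]$. Beyond level $k_0$, each gradient exposes at most one new level. This proves $\mathfrak C_\nabla=\Omega(T)$ in Theorems 4.2 and 4.3.

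### C.2 Propagation through the network

Use $n=3n_0$ agents in three consecutive groups of size $n_0$, with $W$ the graph Laplacian. If $\bar\kappa_W\ge4$, take a path with $n_0=\lfloor\sqrt{\bar\kappa_W}/2\rfloor$, for which $\kappa_W=\cot^2(\pi/(6n_0))\le4n_0^2$. Otherwise take a triangle, with $n_0=1$ and $\kappa_W=1$. In both cases the outer groups are at distance at least $n_0=\Omega(\sqrt{\bar\kappa_W})$.

In a *row split* of $G$, each left agent receives $G$ with its even rows set to zero, and each right agent receives $G$ with its odd rows set to zero. In a *column split*, left agents keep the columns of odd level and right agents those of even level. Middle agents receive zero. The average of the $n$ matrices is $G/3$.

We embed the chain as follows. All right-hand sides and unspecified matrices are zero. Unspecified variables have objective $\frac\mu2\|\cdot\|^2$.

- **On $z$.** The matrices $B_i$ or $D_i$ are a split of $G$, and every agent has objective $f(z)$. We use Lemma C.1 with $(R,\varepsilon)/\sqrt n$.
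- **On $x$.** The matrices $A_i$ are a column split of $G$. For a left agent, $x_i$ is a copy of the odd-level coordinates and carries their part of $f$. Right agents hold the even levels in the same way. Averaging within each group preserves feasibility and does not increase $F$, so the solution consists of $n_0$ copies of the chain solution. We use $(R,\varepsilon)/\sqrt{n_0}$.
- **On one agent.** One of $A,B,C,D$ equals $G$, and the objective is $f$.

In each case (1) holds, and an accurate output must have a nonzero coordinate of level at least $k_0+\Delta+1$.

**Lemma C.2.** On these instances, an accurate span method uses at least $2\Delta$ products with the family containing $G$. If $G$ is split, it also uses at least $n_0\Delta$ rounds.

*Proof.* Give the dual coordinate of row $k$ the level $k+\frac12$. The *height* of a vector is the largest level in its support. Call the entries of $G$ joining levels $h$ and $h+\frac12$ a *link*. Above $k_0$, gradients and linear combinations do not increase height. A product increases it by at most $\frac12$, and only through the corresponding link. This proves the first claim.

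In either split, each link belongs to one outer group, and ownership changes after every two links. Between levels $k_0$ and $k_0+\Delta+1$ there are at least $\Delta$ changes. Suppose ownership changes at level $h$. Every vector of height at least $h$ descends from one created in the group owning the link just below $h$. The opposite group cannot hold such a vector until $n_0$ rounds after height $h$ first appears. Only then can height $h+\frac12$ appear. ∎

The proof is unchanged if we add variables with objective $\frac\mu2\|\cdot\|^2$ and matrix blocks that preserve levels.

### C.3 Proof of Theorem 4.2

The upper bounds are Theorem 4.1. For one agent with $X=G$, there is a certificate with $\rho_X\le\sqrt6\,t$ and all other loads zero. Taking $t=\lfloor\bar\rho_X/8\rfloor$ gives $\mathfrak C_X=\Omega(\bar\rho_XT_\Lambda)$.

For communication we use three instances.

1. *Column split in $A$.* Here $\chi_\times=1$ and $S_{HC}=GG^\top/3$, so $k_1\le18t^2$. Proposition 3.1 gives $\rho_A\le5t$ and $\rho_Z\le2$.
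2. *Row split in $D$.* Here $\chi_\times=1$, $\|D\|=1$ and $S_D=G^\top G/3$, so $k_2\le9t^2$. Thus $\rho_D\le3t$ and $\rho_Z\le6t$.
3. *Column split in $B$.* Let $\bar z$ be the mean of the $z_i$. Then $\sqrt n\,G\bar z=3EB\mathbf z-3EB\Pi\mathbf z$. Each $B_i$ is $G$ times a coordinate projector, so $\|G^\dagger B_i\|\le1$. Therefore
$$\operatorname{dist}(u,\mathcal F)\le\|\Pi\mathbf z\|+\sqrt n\|G^\dagger G\bar z\|\le3\sqrt3\,t\|EB\mathbf z\|+4\|\Pi\mathbf z\|.$$
Thus $\rho_B\le8t$ and $\rho_Z\le4$.

Choose $t=\lfloor\rho/8\rfloor$, with $\rho$ equal to $\bar\rho_A$, $\min\{\bar\rho_D,\bar\rho_Z\}$ and $\bar\rho_B$ respectively. Lemma C.2 gives $\Omega(\rho\sqrt{\bar\kappa_W}T_\Lambda)$ rounds in each case. Since $\bar\rho_Z\le1+\bar\rho_B+\min\{\bar\rho_D,\bar\rho_Z\}$, the largest of the three bounds has the claimed order. ∎

### C.4 Proof of Theorem 4.3

The primitive upper bounds follow from Theorem 4.1 and the certificate in A.1, with the budgets substituted. For two whitened channels, (2) gives $(\Xi,\Xi)\in\mathcal R$, so Theorem 4.4(a) bounds the affine calls.

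**Whitened calls.** Use a row split in $B$. Then $(EB)(EB)^\top=I/3$, so the whitened channels are $\sqrt3\,EB$ and $\Pi$. A vector $p=(B_i^\top h)_i\in U$ satisfies

$$
\|p\|^2=n_0\|h\|^2,\qquad\operatorname{dist}(p,V)^2=\frac{n_0}3\|G^\top h\|^2 .
$$

By (2), $\chi_\times\le6t$. Each whitened call raises height by at most $\frac12$. With $t=\lfloor\Xi/8\rfloor$, this instance requires $\Omega(\Xi T_\Lambda)$ calls.

**Primitive counts.** Put $t_\times=\lfloor\Xi/8\rfloor$. For an integer $a\ge1$, write $G_a=[G\ \ a^{-1}I]$, whose singular values lie in $[1/a,\sqrt3]$. In the four instances below, the added coordinates are indexed by the rows of $G$ and receive their levels. The constraints force them to zero. The solution is therefore unchanged, and Lemma C.2 applies.

1. *For $A$ and communication.* Let $t=t_\times a$. Take a column split in $A$, with $B_i=a^{-1}I$ and $D_i=I$. Then $k_1\le3a^2$, $k_2=1$, and $V$ is the whole $\mathbf z$-space. For $p=(A_i^\top h,h/a)_i\in U$,
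$$\frac{\|p\|^2}{\operatorname{dist}(p,V)^2}=1+\frac{3\|h\|^2}{a^2\|G^\top h\|^2}\le1+9t_\times^2 .$$

2. *For $B$.* Let $t=t_\times a$. Take one agent with $B=G_a$ and $D=[0\ I]$. Then $k_1\le3a^2$ and $k_2=1$. The same ratio is at most $1+3t_\times^2$.

3. *For $D$ and communication.* Let $t=t_\times a$. Take a row split of $G_a$ in $D$, with $B_i=[0\ I]$. Then $k_1=1$ and $k_2\le6a^2$. The space $V$ is the orthogonal sum of the disagreement subspace and $\mathbf 1\otimes\operatorname{Range}(G_a^\top)$, while $U=\mathbf 1\otimes\operatorname{Range}([0\ I]^\top)$. The angle is thus the same as in instance 2.

4. *For $C$.* Let $t=t_\times aa'$. Take one agent with $C=G_{a'}$, $A=[0\ I]$, $B=a^{-1}I$ and $D=I$. Then $\kappa_C\le3a'^2$, $k_1\le2a^2$ and $k_2=1$. A vector of $U$ has the form $p=(G^\top g,\ g/a'+h,\ h/a)$, and $\beta=\operatorname{dist}(p,V)$ is the norm of its first two blocks. Hence $\|g\|\le\sqrt3t\beta$ and $\|h\|\le\beta+\sqrt3t\beta/a'$, which gives $\|p\|\le4t_\times\beta$.

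By (2), all four instances have $\chi_\times\le8t_\times\le\Xi$. Take $a=\lfloor(\bar k_1/6)^{1/2}\rfloor$ in instances 1, 2 and 4. Take $a=\lfloor(\bar k_2/6)^{1/2}\rfloor$ in instance 3, and $a'=\lfloor(\bar\kappa_C/6)^{1/2}\rfloor$. Lemma C.2 gives all the remaining bounds. ∎

### C.5 Proof of Theorem 4.4(b)

Fix a unit vector $h$ normal to the solution set of the given system, and put $a_j=\|K_jh\|\in[0,1]$. Every $\rho\in\mathcal R$ satisfies $\sum_j\rho_ja_j\ge1$. These inequalities, taken over all such $h$, define $\mathcal R$. It therefore suffices to prove $\sum_jN_ja_j\ge cT_\Lambda$.

Choose $t$ so large that $\sigma=1/(\sqrt6\,t)$ is at most every positive $a_j$. Take $G,f$ from Lemma C.1. The matrix $Q=G^\top G/2$ has spectrum in $\{0\}\cup[\sigma^2,1]$. Let $m_j=\lceil a_j/\sigma\rceil\le2a_j/\sigma$. With $\mathsf T_m$ the Chebyshev polynomial of degree $m$, define

$$
\psi(x)=\frac{1+\sigma^2-2x}{1-\sigma^2},\qquad
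\phi_j(x)=\frac{\mathsf T_{m_j}(\psi(0))-\mathsf T_{m_j}(\psi(x))}{\mathsf T_{m_j}(\psi(0))+1}.
$$

Then $\phi_j(0)=0$ and $\psi(0)=\cosh(2\operatorname{artanh}\sigma)$. On $[\sigma^2,1]$ we have $|\psi|\le1$, so

$$
1\ge\phi_j(x)\ge\tanh^2(m_j\operatorname{artanh}\sigma)\ge\tanh^2a_j\ge a_j^2/4 .
$$

Define new channels $K_j'=\phi_j(Q)^{1/2}$, each with its own output space and zero right-hand side. They have norm at most one and common kernel $\ker G$. They also satisfy $\|K_j'w\|\ge\frac{a_j}2\operatorname{dist}(w,\ker G)$. Their load region therefore contains $2\mathcal R$.

Run the method on these channels with objective $f$. Every dual vector of channel $j$ has the form $K_j'w$, with $w$ in the current primal span. An adjoint product returns $\phi_j(Q)w$ and raises height by at most $m_j$. Accuracy thus requires $\sum_jN_jm_j\ge\Delta$. It follows that $\sum_jN_ja_j\ge\sigma\Delta/2\ge cT_\Lambda$. ∎

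## Appendix D Convex and Nonsmooth Extensions

### D.1 Proof of Theorem 5.1

For the upper bounds, (8) holds with $\delta=0$ by convexity. Apply Lemma B.2 with radius $3R$ and $N=\lceil9T_{\rm cvx}\rceil$. By (7), the feasible point $\hat w_{N+1}$ has objective error at most $72LR^2/N^2\le\varepsilon$. Another $O(\log(\Lambda T_{\rm cvx}))$ corrector calls bring the iterate within $\varepsilon/(\Lambda LR)$ of this point. They use no gradients.

For the lower bounds, take the instances of Appendix C with $\mu=75^2\varepsilon/R^2$ and distance target $R/25$. Then $\kappa_f=T_{\rm cvx}^2/75^2\ge5$. An output that is accurate in the convex sense satisfies

$$
\|u-u^\star\|\le\sqrt{2\varepsilon/\mu}+\frac{\varepsilon}{LR}\le\frac R{25}.
$$

The strongly convex lower bounds therefore apply, with $T=\Theta(T_{\rm cvx})$. ∎

### D.2 Proof of Theorem 5.2

Let $t=\lfloor\Xi/8\rfloor$ and $d=2t\lfloor T_{\rm ns}/12\rfloor$. Take the matrix (11) with $d$ levels and use a row split in $B$. As in C.4, $\chi_\times\le6t$. Put $\bar p=R/\sqrt{nd}$, and give every agent the objective

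$$
f(p,p')=\frac{M_f}{\sqrt{n(d+t-1)}}\Big(\|p'\|_1+\sum_{k\le t}|p_k-\bar p|\Big).
$$

The point $p\equiv\bar p$, $p'=0$ is feasible, so $F^\star=0$, and its $n$ copies have norm $R$. The function $F$ is $M_f$-Lipschitz and has a subgradient of norm $M_f$ there. Let the oracle return the subgradient of least norm. This oracle does not increase height above level $t$.

Suppose an output of height at most $d/2$ satisfies (5). Its projection onto $\mathcal F$ consists of $n$ copies of some $(p,p')\in\ker G$, with

$$
nf(p,p')\le2\varepsilon,\qquad\sqrt n\,\|(p_k)_{k>d/2}\|\le\varepsilon/M_f\le R/4 .
$$

Some coordinate therefore satisfies $|p_l|\le\bar p/2$. By (11), $|p_k-p_l|\le\|p'\|_1/t$ for every $k$. Hence $|p_k-\bar p|+\|p'\|_1/t\ge\bar p/2$. Summing over $k\le t$ gives

$$
nf(p,p')\ge\frac{M_fR\,t}{2\sqrt{d(d+t-1)}}>\frac{M_fR\,t}{3d}\ge2\varepsilon,
$$

a contradiction.

The argument of Lemma C.2 now applies with $k_0=t$ and $\Delta=d/2-t=\Omega(\Xi T_{\rm ns})$. It gives $\Omega(\Delta)$ whitened calls and $\Omega(n_0\Delta)$ rounds. ∎
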